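# On the Dispersion of the Stopping Time in Sequential Detection of Multiple Side Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curtailed sequential test of Wang and Boukai (2024b) stops once the count of some side effect exceeds its critical value. We ask whether monitoring several dependent side effects can make the terminal sample size less predictable than monitoring one. Let $k$ be the smallest critical value. For two side effects, we prove that the squared coefficient of variation (CV) never exceeds the single side effect bound $1/(k+1)$, whatever the correlation. For three side effects this bound fails for every $k\ge1$.

We then allow any number of side effects, with arbitrary prevalences and dependence, provided that no patient has more than $s$ of them. Up to absolute constants, the worst-case squared CV is $\min\{1,s^{1/k}/k\}$, and the worst-case relative bias of the post-test estimator is $\log(1+s^{1/k}/k)$. The bound on the CV comes from a dimension-free sharp threshold inequality. As $k\to\infty$, the worst-case CV is asymptotically that of a single side effect if and only if $\log s=o(k)$.

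## 1 Introduction

Wang and Boukai (2024a) proposed a curtailed sequential test for detecting one side effect of a treatment, and Wang and Boukai (2024b) extended it to two correlated side effects. With one side effect and critical value $k$, the uncurtailed stopping time is negative binomial, and its squared CV is below $1/(k+1)$ for every prevalence. With two side effects, their Table 3 reports low CV values for one design and one correlation.

This suggests a question. *Is the low CV guaranteed by the critical values alone, or can dependence among the side effects destroy it?* The critical values are known to the designer of the test, whereas the dependence is not.

In the literature, the continuous-time version of this stopping time appears as a lifetime in a cumulative damage model. Marshall and Shaked (1979) proved that it has an increasing hazard rate average, which gives $CV\le1$. Aldous (2016) bounded the variance of monotone hitting times. In our setting his lemma bounds the squared CV by the reciprocal of the expected count of the rarest side effect. For $d$ equally prevalent side effects, a union bound turns this into the order $d^{1/k}/k$. However, it gives nothing when one side effect is very rare or $d$ is unrestricted. Mutually exclusive side effects correspond to the generalized birthday problem (Klamkin and Newman, 1967; Holst, 1986). For asymptotics of stopped random walks in fixed dimension, see Gut and Janson (1983) and Liu and Song (2026). We know of no earlier determination of the worst case over all dependence structures.

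In Section 2 we set up the test. In Section 3 we obtain the exact answer for two side effects and show that it fails for three. In Section 4 we prove the main result, which gives the order of the worst-case CV for all $k$ and $s$. Section 5 does the same for the bias of the post-test estimator. In Section 6 we find exactly when the asymptotic constant is that of a single side effect. Section 7 compares the bounds with published values. Auxiliary lemmas are collected in the Technical Derivations.

## 2 The Sequential Test for Several Side Effects

Label the side effects $v=1,\dots,d$. Patient $i$ exhibits a random set $X_i\subseteq\{1,\dots,d\}$, called the patient's *profile*. The profiles are i.i.d., with
$$p_A=P(X_i=A),\qquad \theta_v=\sum_{A\ni v}p_A>0.$$
Let $S_n^v$ count the cases of $v$ among the first $n$ patients. Given integer critical values $k_v\ge k\ge1$ and a horizon $k<N\le\infty$, put
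$$M=\inf\{n:S_n^v>k_v\text{ for some }v\},\qquad M^*=\min\{M,N\}.$$
We call the crossing at time $M$ the *alarm*, and we say that $v$ is *full* when its count equals $k_v$.

A model is of *class $(k,s)$* if all $k_v\ge k$ and $p_A=0$ whenever $|A|>s$. The second condition is automatic if $d\le s$, but it places no limit on $d$. Define
$$V(k,s)=\sup CV^2(M^*),\qquad \kappa=\frac{s^{1/k}}{k},$$
where $CV^2(M^*)=Var(M^*)/(EM^*)^2$ and the supremum runs over all models of class $(k,s)$ and all $N$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let the patients arrive in a Poisson process of rate one. The numbers $\eta_t(A)$ of patients with each nonempty profile are then independent Poisson processes with rates $p_A$. Let $T$ be the time of the alarm, with distribution function $F$, survival function $\bar F$ and density $f$. This definition makes sense for arbitrary nonnegative rates. By Lemma 1,
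$$CV^2(M^*)\le CV^2(M)=CV^2(T)-\frac1{ET},\qquad ET=EM,\qquad V(k,s)=\sup CV^2(T).\tag{1}$$

Let $g(\eta)$ indicate that no count in $\eta$ exceeds its critical value. Set $h_A(\eta)=g(\eta)-g(\eta+\delta_A)$, where $\delta_A$ adds one patient with profile $A$. Thus $h_A=1$ exactly when there is no alarm and $A$ contains a full side effect. Differentiating the Poisson probabilities in $\bar F(t)=Eg(\eta_t)$ gives
$$\frac{\partial\bar F(t)}{\partial p_A}=-t\,Eh_A(\eta_t),\qquad f(t)=\sum_Ap_A\,Eh_A(\eta_t).\tag{2}$$
The $A$-th summand is the density of an alarm caused by a patient with profile $A$.

## 3 On the CV for Two and Three Side Effects

For two side effects $x$ and $y$, write $p_{10},p_{01},p_{11}$ for the probabilities of the nonempty profiles, $\rho$ for the correlation, and $\tilde k=\min\{k_x,k_y\}$.

**Theorem 1.** *Let $d=2$.*

*(a) For fixed $\theta_x$ and $\theta_y$, $CV(M)$ is nondecreasing in $\rho$.*

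*(b) For all parameter values and all $N$,*
$$CV^2(M^*)\le\frac1{\tilde k+1}-\max\left\{\frac{\theta_x}{k_x+1},\frac{\theta_y}{k_y+1}\right\}.\tag{3}$$
*Equality holds if $N=\infty$, $k_x\le k_y$ and $p_{01}=0$.*

*(c) The ratio of any quantile of $T$ to a lower quantile is at most the corresponding ratio for the gamma distribution with shape $\tilde k+1$.*

*Proof.* Assume $k_x\le k_y$. We deform the rates in two steps until $T$ has a gamma distribution. Lemma 2 shows that $CV(T)$ and the quantile ratios do not decrease along a deformation with parameter $z$, provided that
$$\psi(t)=\frac{\partial_z\bar F(t)}{tf(t)}$$
is nondecreasing in $t$.

For the counts at time $t$, put
$$u=P(S^x=k_x,S^y\le k_y),\quad w=P(S^x\le k_x,S^y=k_y),\quad \pi=P(S^x=k_x,S^y=k_y).$$
The three values of $Eh_A$ are $u$, $w$ and $u+w-\pi$. Hence
$$f=\theta_xu+\theta_yw-p_{11}\pi.$$

*Step 1.* Take $(p_{10},p_{01},p_{11})=(\theta_x-z,\theta_y-z,z)$ with $0<z<\min\{\theta_x,\theta_y\}$. By (2), $\partial_z\bar F=t\pi$, an analogue of the Gaussian identity of Plackett (1954). Therefore
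$$1/\psi=\theta_x\,u/\pi+\theta_y\,w/\pi-z.$$

Given $S^x=k_x$, the count $S^y$ is the sum of a $Bin(k_x,z/\theta_x)$ variable and an independent $Poisson(p_{01}t)$ variable. Its probabilities $r_j(t)$, $j\ge0$, are positive and log-concave in $j$. With $r_{-1}=0$, they satisfy
$$\frac{d}{dt}\log r_j=p_{01}\left(\frac{r_{j-1}}{r_j}-1\right),$$
and the right side is nondecreasing in $j$. Thus $u/\pi=\sum_{j\le k_y}r_j/r_{k_y}$ is nonincreasing in $t$. The same argument applies to $w/\pi$, so $\psi$ is nondecreasing.

It follows that $CV(T)$ is nondecreasing in $z$. So is $ET$, because $\partial_z\bar F\ge0$. Now (1) proves (a).

*Step 2.* At the end of Step 1, $p_{01}=0$ or $p_{10}=0$. If $p_{01}>0=p_{10}$, decrease $p_{01}$ to zero at unit speed, keeping $p_{11}$ fixed. Then $\partial_z\bar F=tw$ and
$$1/\psi=\theta_y+p_{11}(u-\pi)/w.$$
Since $p_{10}=0$, the conditional law of $S^x$ given $S^y$ does not depend on $t$. Hence $(u-\pi)/w$ is a nonnegative combination of the powers $t^{j-k_y}$ with $j<k_y$. Again $\psi$ is nondecreasing.

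When $p_{01}=0$ we have $S^y\le S^x$, so $T$ is gamma with shape $k_x+1$. This proves (c), and shows that $CV^2(T)\le1/(\tilde k+1)$ in the original model. Since $ET\le(k_v+1)/\theta_v$ for both $v$, (3) follows from (1). In the stated equality case $M$ is negative binomial and both sides equal $(1-\theta_x)/(k_x+1)$. $\square$

**Theorem 2.** *For every $k\ge1$, there is a model with three side effects, all with critical value $k$, for which $CV^2(M)>1/(k+1)$.*

*Proof.* Give each singleton profile probability $\varepsilon$, and give $\{1,2,3\}$ probability $1-3\varepsilon$. Put $K=M-k-1$, so that $0\le K\le2k$. By (1), $ET^2=E[M(M+1)]$, and expansion gives
$$(ET)^2\left(CV^2(T)-\frac1{k+1}\right)=E[K(K-1)]-\frac{k+2}{k+1}(EK)^2.\tag{4}$$
The event $K\ge1$ requires two singleton profiles among the first $k+1$ patients, so $(EK)^2=O(\varepsilon^4)$. If the first three profiles are $\{1\},\{2\},\{3\}$, then $K\ge2$, so $E[K(K-1)]\ge2\varepsilon^3$. Thus (4) is positive for small $\varepsilon$. Lemma 1(iii) transfers the strict inequality to a discrete-time model. $\square$

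## 4 On the CV for Many Side Effects

Theorem 2 shows that dependence can increase the CV. Our main result determines by how much.

**Theorem 3.** *Let $k,s\ge1$.*

*(a) In every model of class $(k,s)$, for all $t>0$,*
$$tf(t)\ge\frac{F(t)\bar F(t)}{8\sqrt\kappa}.\tag{5}$$

*(b) We have*
$$c\min\left\{1,\frac{s^{1/k}}k\right\}\le V(k,s)\le C\min\left\{1,\frac{s^{1/k}}k\right\}.$$
*The lower bound already holds among models with $d\le s$ and all $k_v=k$.*

Two mechanisms underlie (5). A prevalent side effect which is full soon causes an alarm. A rare side effect which is full is unlikely to remain full after the patients are partly resampled. Lemma 3 combines the two.

*Proof.* (a) Apply Lemma 3 with
$$q_0=\frac{s^{-1/k}}{2e^2},\qquad\mu=q_0k,\qquad y=k.$$
The number $x$ there is at most $2q_0$, so $s(xe^{1-x})^k\le s(2eq_0)^k=e^{-k}$, as required. Since $1+\log(1/q_0)\le2/\sqrt{q_0}$, the maximum in that lemma equals $2/\sqrt\mu=2\sqrt2\,e\sqrt\kappa<8\sqrt\kappa$.

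(b) Rescale time so that $T$ has median one, and put $\Lambda=1/(8\sqrt\kappa)$. By (5), $\log(F/\bar F)$ has slope at least $\Lambda$ as a function of $\log t$. Therefore $P(|\log T|>z)\le2e^{-\Lambda z}$. If $\Lambda\ge8$, then
$$E(T-1)^4\le8\int_0^\infty z^3e^{-(\Lambda-4)z}\,dz\le C\kappa^2.\tag{6}$$
As $ET\ge1/2$, this gives $CV^2(T)\le C\kappa$. If $\Lambda<8$, we use $CV(T)\le1$ from Lemma 1(ii).

For the lower bound, put $C_0=90\cdot18^3$ and $m=\lceil C_0(k+1)s^{-1/k}\rceil$. If $m\le k$, Lemma 4 with $\varepsilon=1/18$ provides a model with $d\le s$ and
$$CV^2(T)\ge\frac1{2m}\ge c\min\{1,\kappa\}.$$
If $m>k$, then $s^{1/k}<2C_0$, and a single side effect gives $CV^2(T)=1/(k+1)\ge c\kappa$. Lemma 1(iii) completes the proof. $\square$

**Remark 1.** Under Poisson accrual over a fixed period, multiplying all rates by a constant is equivalent to multiplying $t$. So $F$ is also the power function along a ray of alternatives. By (5), raising the rejection probability from $\alpha$ to $1-\beta$ requires a proportional increase $\delta$ with
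$$\log(1+\delta)\le8\sqrt\kappa\,\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.$$
For $d=2$, Theorem 1(c) shows that $\delta$ is at most its value for one side effect with critical value $\tilde k$.

## 5 Estimation

Wang and Boukai (2024b) also tabulate the relative bias of the post-test estimator $\hat\theta_v=S^v_{M^*}/M^*$. Its worst case is governed by the same number $\kappa$.

**Theorem 4.** *In every model of class $(k,s)$, for every $v$,*
$$-\frac1{k+1}\le\frac{E\hat\theta_v-\theta_v}{\theta_v}\le\frac2k+\log(1+e\kappa)\le C\log(1+\kappa).$$
*Conversely, some model of class $(k,s)$ with $d\le s$ has relative bias at least $c\log(1+\kappa)$.*

*Proof.* Given $M^*=n$, the first $n-1$ profiles are exchangeable. Hence
$$E\hat\theta_v-\theta_v=E\left[\frac{\mathbf 1[v\in X_{M^*}]-\mathbf 1[v\in X_1]}{M^*}\right].\tag{7}$$
The first inequality follows from $M^*\ge k+1$.

For the second, fix a profile $A\ni v$ with $p_A>0$. Then
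$$E\left[\frac{\mathbf 1[X_{M^*}=A]}{M^*}\right]\le p_A\left(\frac1N+E\sum_{n<M}\frac{\mathbf 1[\text{some }w\in A\text{ is full at }n]}{n+1}\right).\tag{8}$$
Put $\mu=1/(e\kappa)$ and $n_w=\lfloor\mu/\theta_w\rfloor$. The probability that the $k_w$-th case of $w$ occurs at patient $n$ is $(k_w/n)P(S_n^w=k_w)$. Therefore
$$\sum_{1\le n\le n_w}\frac{P(S_n^w=k_w)}n=\frac{P(S^w_{n_w}\ge k_w)}{k_w}\le\frac1k\left(\frac{e\mu}{k_w}\right)^{k_w}\le\frac1{ks}.$$
These terms contribute at most $1/k$ in total over $w\in A$.

Let $\nu$ be the first $n<M$, if there is one, at which some $w\in A$ with $n>n_w$ is full. The remaining terms sum to at most $\log(M/\nu)$. The next case of $w$ forces an alarm, so the conditional mean of $M-\nu$ is at most $1/\theta_w\le\nu/\mu$. By Jensen's inequality, these terms contribute at most $\log(1+1/\mu)$. Summing (8) over $A\ni v$ proves the second inequality. The third holds because $\kappa\ge1/k$.

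For the converse, start from rates $p_A$, use the probabilities $\tau p_A$ with $N=\infty$, and let $\tau\to0$. Then $(\tau M,X_M)$ converges in distribution to $(T,A_T)$, where $A_T$ is the profile causing the alarm. Also $E[1/M\mid v\in X_1]\to0$, since $k\ge1$. By (7) and Fatou's lemma, the lower limit of the relative bias is at least
$$E[T^{-1};\,v\in A_T]/\theta_v.\tag{9}$$

For a single side effect, (9) equals $1/k$. In the model of Lemma 4, it is at least $\frac12E[T^{-1};U]$. Hölder's inequality and Lemmas 1(ii) and 4 give
$$E[T^{-1};U]\ge\frac{E[T;U]^3}{(ET^2)^2}\ge\frac cm.$$
The choice of models in Theorem 3 thus yields a relative bias of at least $c\min\{1,\kappa\}$. This suffices when $\kappa\le2C_0$.

If $\kappa>2C_0$, use Lemma 4 with $m=1$ and $\varepsilon=(180/\kappa)^{1/3}$. Then $d\le s$, and the last assertion of that lemma gives $E[T^{-1};U]\ge c\log(1+\kappa)$. $\square$

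## 6 Asymptotic Properties

In the local asymptotics of Wang and Boukai (2024b), the critical values tend to infinity. By Theorem 3, the CV then tends to zero uniformly over the class if and only if $s^{1/k}=o(k)$. We now determine when the constant of Theorem 1 is recovered.

**Theorem 5.** *Let $k\to\infty$ and $s=s_k$. Then $kV(k,s)\to1$ if and only if $\log s=o(k)$.*

*Proof.* Suppose that $\log s=o(k)$. Since $V(k,s)\ge1/(k+1)$, only an upper bound is needed. Take any sequence of models of class $(k,s)$, with rates scaled so that $T$ has median one. By (6), $E(T-1)^4=O(k^{-2})$ and $ET\to1$.

Fix $0<\varepsilon<1/4$. Write $T=T_1\wedge T_2$, where $T_1$ is the alarm time of the side effects with $\theta_v\le(1-2\varepsilon)k$ and $T_2$ is that of the others. An empty group has alarm time $\infty$.

For $t\le1+\varepsilon$, apply Lemma 3 to the first group with $q_0=1/2$ and $\mu=(1-\varepsilon)k$. No side effect of this group is heavy. Also $x=1-\varepsilon/2$, so $xe^{1-x}\le e^{-\varepsilon^2/8}$, and we may take $y=\varepsilon^2k/16$ for large $k$. The log-odds of $\{T_1\le t\}$ therefore has slope at least $y/2$ in $\log t$ on this range.

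Let $t_1$ be the smaller of $1+\varepsilon$ and the median of $T_1$. The slope bound gives
$$P\left(\left|\log\frac{T_1\wedge(1+\varepsilon)}{t_1}\right|>z\right)\le2e^{-yz/2},$$
which is trivial if the group is empty. Hence $\|T_1\wedge(1+\varepsilon)-t_1\|_2=O(1/k)$. Moreover,
$$\|T-T\wedge(1+\varepsilon)\|_2^2\le E(T-1)^4/\varepsilon^2=O(k^{-2}).$$
It follows that $\|T-T_2\wedge t_1\|_2=O(1/k)$. By Lemma 5,
$$Var(T_2\wedge t_1)\le\frac{1+\varepsilon}{(1-2\varepsilon)k}.$$
Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\limsup k\,CV^2(T)\le1$.

Conversely, suppose that $\log s\ge\gamma k$ along a subsequence, with $\gamma>0$. Choose $0<\alpha<1/4$ such that $2\alpha\log(2C_0/\alpha^3)\le\gamma$. Apply Lemma 4 with $m=k+1-\lceil\alpha(k+1)\rceil$ and $\varepsilon=\alpha/18$. For large $k$ in the subsequence, $d\le(2C_0/\alpha^3)^{2\alpha k}\le s$, and so
$$(k+1)V(k,s)\ge\frac{1-\alpha/2}{1-\alpha}>1.\qquad\square$$

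## 7 Analysis of Some Published Designs

**Example 1.** Table 3 of Wang and Boukai (2024b) uses $k_x=19$, $k_y=18$, $N=121$ and $\rho=0.1$. We compare some of its entries with (3), which uses neither $N$ nor $\rho$.

| $(\theta_x,\theta_y)$ | (0.02, 0.25) | (0.02, 0.4) | (0.25, 0.1) | (0.4, 0.1) | (0.4, 0.4) |
|---|---|---|---|---|---|
| Reported CV | 0.1971 | 0.1777 | 0.1908 | 0.1732 | 0.1496 |
| Bound from (3) | 0.1987 | 0.1777 | 0.2003 | 0.1806 | 0.1777 |

For all parameter values, this design has $CV(M^*)<1/\sqrt{19}<0.23$.

**Example 2.** Their first COVID-19 scenario monitors muscle pain and fever with $k_x=k_y=42$. Theorem 1 guarantees $CV(M^*)<0.153$ before any data are seen. At the estimated prevalences $(0.3675,0.3077)$, the bound falls below $0.122$.

## 8 Summary and Discussion

For two side effects, the low CV is a consequence of the critical values alone, and nested side effects are the least favorable case. From three side effects on, dependence can make the stopping time less predictable than it is for one. The worst-case squared CV is inflated by a factor of order $\min\{k,s^{1/k}\}$. What matters is therefore the number of side effects that one patient can have, and not the number being monitored.

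We have not optimized the constants in Theorems 3 and 4. We also leave open whether the exact bound $1/(k+1)$ holds when $s=2$ and $d\ge3$.

## 9 Technical Derivations

### A.1 Poisson arrivals and changes of the rates

**Lemma 1.** *(i) $ET=EM$, $Var(T)=Var(M)+EM$ and $CV(M^*)\le CV(M)$.*

*(ii) $ET^2\le2(ET)^2$.*

*(iii) Given rates $p_A$, the discrete model with probabilities $\tau p_A$ for nonempty $A$ satisfies $CV^2(M)\to CV^2(T)$ as $\tau\to0$.*

*Proof.* (i) Given $M$, the time $T$ is a sum of $M$ independent standard exponentials. This gives the two identities. For real $z>0$, put $m_j(z)=E(M\wedge z)^j$. At noninteger $z$,
$$(m_2/m_1^2)'=2P(M>z)(zm_1-m_2)/m_1^3\ge0.$$
So curtailment does not increase the CV.

(ii) If $T>t+u$, neither the patients of $[0,t]$ nor those of $(t,t+u]$ cause an alarm on their own. Hence $\bar F(t+u)\le\bar F(t)\bar F(u)$. Integrate over $t,u>0$.

(iii) Multiplying the rates by $\tau$ replaces $T$ by $T/\tau$. By (i), $CV^2(M)=CV^2(T)-\tau/ET$. $\square$

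The quantile part of the next lemma is the criterion of Saunders and Moran (1978).

**Lemma 2.** *Let the rates move along a segment with parameter $z$. Suppose that in its interior $\partial_z\bar F(t)=tf(t)\psi(t)$, with $\psi$ nondecreasing in $t$. Then $CV(T)$, and the ratio of any quantile to a lower one, are nondecreasing in $z$.*

*Proof.* The function $\bar F$ is an exponential times a polynomial, so we may differentiate under the integral sign. This gives $\partial_zET^j=jE[T^j\psi(T)]$, and hence
$$\frac12\,\partial_z\log\frac{ET^2}{(ET)^2}=\frac{E[T^2\psi(T)]}{ET^2}-\frac{E[T\psi(T)]}{ET}\ge0.$$
The inequality holds because $t$ and $\psi(t)$ have nonnegative covariance under the density $tf(t)/ET$. For a quantile $Q$, implicit differentiation gives $\partial_z\log Q=\psi(Q)$. Both conclusions extend to the endpoints by continuity. $\square$

### A.2 The sharp threshold inequality

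Let $\eta$ have independent Poisson coordinates with means $\lambda_A$. For $0\le q\le1$, obtain $q\circ\eta$ by retaining each patient with probability $q$. Let $\xi$ be an independent Poisson vector with means $(1-q)\lambda_A$. Define
$$P_qG(\eta)=E[G(q\circ\eta+\xi)\mid\eta],\qquad D_AG(\eta)=G(\eta+\delta_A)-G(\eta).$$
For families of functions indexed by $A$, write $\langle\phi,\chi\rangle=\sum_A\lambda_AE[\phi_A\chi_A]$.

We use the following standard facts (Last, 2016; Last and Penrose, 2018, Chapters 18 and 20). The space $L^2$ is an orthogonal sum of chaos spaces, and $P_q$ acts on the $n$-th of them as multiplication by $q^n$. In particular, $P_q$ is self-adjoint. For bounded $G$,
$$Var(G)=\int_0^1\langle DG,P_qDG\rangle\,dq,\qquad \sum_A\lambda_A(ED_AG)^2\le Var(G).\tag{10}$$

Below, heavy side effects are handled by a semigroup version of the boundary inequalities of Margulis (1974) and Talagrand (1993), in the manner of Ledoux (1994). For the others, we use the idea of Kahn, Kalai and Linial (1988) that noise sensitivity of the derivatives forces a large total influence. We verify this sensitivity directly, without hypercontractivity.

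**Lemma 3.** *Consider a model of class $(k,s)$. Fix $t,\mu,y>0$ and $0<q_0<1$ such that*
$$x:=q_0+(1-q_0)\mu/k<1,\qquad s(xe^{1-x})^k\le e^{-y}.$$
*Call $v$ heavy if $t\theta_v>\mu$, and light otherwise. Then*
$$F(t)\bar F(t)\le tf(t)\max\left\{\frac2{\sqrt\mu},\ \frac{1+\log(1/q_0)}y\right\}.$$
*If no side effect is heavy, the first entry of the maximum may be omitted.*

*Proof.* Take $\lambda_A=tp_A$. Let $h'_A$ indicate that $g=1$ and $A$ contains a full heavy side effect, and let $h''_A=h_A-h'_A$. Both are indicators. By (10), self-adjointness and positivity,
$$F\bar F=\int_0^1\langle h,P_qh\rangle\,dq\le2\int_0^1\langle h',P_qh\rangle\,dq+\int_0^1\langle h'',P_qh''\rangle\,dq.\tag{11}$$

*The first term.* Put $H=\sum_A\lambda_Ah'_A$. If $H>0$, some heavy $v$ is full and every $A\ni v$ contributes, so $H>\mu$. Thus $\sqrt H\le H/\sqrt\mu$.

Condition on $q\circ\eta$ and apply the inequality in (10) to the indicator $\xi\mapsto g(q\circ\eta+\xi)$. Averaging over the thinning with Jensen's inequality gives, for every $\eta$,
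$$\sum_A\lambda_A(P_qh_A)^2\le\frac1{4(1-q)}.$$
By the Cauchy–Schwarz inequality, the first term of (11) is at most
$$E\sqrt H\int_0^1\frac{dq}{\sqrt{1-q}}\le\frac{2EH}{\sqrt\mu}.\tag{12}$$

*The second term.* The function $\Phi(q)=\langle h'',P_qh''\rangle$ is a power series with nonnegative coefficients. By (2), $\Phi(1)=tf(t)-EH$.

Suppose that $h''_A(\eta)=1$, so that no count in $\eta$ exceeds its critical value. For light $v$, the count of $v$ in $q_0\circ\eta+\xi$ is then stochastically at most a sum of independent $Bin(k_v,q_0)$ and $Poisson((1-q_0)\mu)$ variables. This sum has mean at most $xk_v$. By Chernoff's bound, it reaches $k_v$ with probability at most $(xe^{1-x})^{k_v}\le e^{-y}/s$.

Now $h''_A=1$ requires a full light side effect in $A$, and $|A|\le s$. A union bound gives $P_{q_0}h''_A(\eta)\le e^{-y}$, and therefore
$$\Phi(q_0)\le e^{-y}\Phi(1).$$
Hölder's inequality gives $\Phi(q_0^\alpha)\le\Phi(q_0)^\alpha\Phi(1)^{1-\alpha}$ for $0\le\alpha\le1$. Hence $\Phi(q)\le q^{y/\log(1/q_0)}\Phi(1)$ on $[q_0,1]$. On $[0,q_0]$ we use $\Phi(q)\le\Phi(q_0)$. Since $e^{-y}\le1/y$,
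$$\int_0^1\Phi(q)\,dq\le\frac{1+\log(1/q_0)}y\,\big(tf(t)-EH\big).\tag{13}$$
Adding (12) and (13) proves the lemma. $\square$

### A.3 A least favorable dependence

In the next model, many overlapping side effects quickly bring the largest count to a plateau. The alarm then waits for about $m$ patients of a single type.

**Lemma 4.** *Let $1\le m\le k$ and $0<\varepsilon\le1/18$. Put*
$$a=k+1-m,\qquad n=a\left\lceil\frac{32(k+1)}{\varepsilon^3m}\right\rceil,\qquad L=\frac{2a}{\varepsilon m}.$$
*Index the side effects by the $a$-element subsets of $n$ cells, each with critical value $k$. A universal profile, containing all side effects, has rate $1$. For each cell $j$, the profile $\{v:j\in v\}$ has rate $L/n$. Let $U$ be the event that a universal patient causes the alarm. Then*
$$d\le\left(\frac{90(k+1)}{\varepsilon^3m}\right)^{a},\qquad\theta_v\le2,\qquad ET\le(1+\varepsilon)m,$$
$$E[T;U]\ge(1-3\varepsilon)m,\qquad CV^2(T)\ge\frac{1-9\varepsilon}m.$$
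*If $m=1$, then also $E[T^{-1};U]\ge\frac1{2e}\log\frac1{4\varepsilon}$.*

*Proof.* The first two bounds follow from $d=\binom na\le(en/a)^a$ and $\theta_v=1+aL/n$.

Let $Z(t)$ and $J(t)$ count the universal patients and the cell patients. Let $R(t)$ count the *repeats*, that is, the arrivals in cells already occupied. Let $\sigma$ be the first time at which $a$ cells are occupied.

The largest side effect count is $Z(t)$ plus the sum of the $a$ largest cell counts. This sum is at most $a+R(t)$. After time $\sigma$ it is at least $a$, and only repeats can increase it. Since $n\ge2a$, we have $E\sigma\le2a/L=\varepsilon m$. The alarm has occurred once $t\ge\sigma$ and $Z(t)\ge m$, so $ET\le(1+\varepsilon)m$.

Let $Y$ count the patients whose profiles lie in a family $\mathcal A$ of total rate $p$. Optional stopping and Poisson summation by parts give
$$E[Y(T)-pT;\,T>t]=E[(Y(t)-pt)g(\eta_t)]=-t\sum_{A\in\mathcal A}p_AEh_A(\eta_t).$$
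Integrating over $t$ and using (2), we obtain
$$E[T(Y(T)-pT)]=-E[T;\text{ the alarm is caused by a profile in }\mathcal A].\tag{14}$$
For the cell patients, (14) gives $E[TJ(T)]\le L\,ET^2$. By Lemma 1(ii),
$$W:=\frac LnE[TJ(T)]\le\frac{2L^2(ET)^2}n\le\frac{32a^2}{\varepsilon^2n}\le\varepsilon m.$$

Repeats arrive at rate at most $(L/n)J(t)$, so $ER(T)\le W$. At the alarm, $k+1\le Z(T)+a+R(T)$. Hence $ET=EZ(T)\ge(1-\varepsilon)m$.

An alarm can occur only while the largest count equals $k$, and at such times universal patients cause it at rate one. Therefore
$$E[T;\text{ a repeat causes the alarm}]\le\frac LnE[TJ(T);U]\le W.$$
If any other cell patient causes the alarm, then $T\le\sigma$. Thus
$$E[T;U]\ge ET-W-E\sigma\ge(1-3\varepsilon)m.$$

We now argue as in the sequential information inequality of Wolfowitz (1947). The variable $Z(T)-T$ has mean zero and variance $ET$. By (14), its covariance with $T$ is $-E[T;U]$. The Cauchy–Schwarz inequality gives
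$$CV^2(T)\ge\frac{E[T;U]^2}{(ET)^3}\ge\frac{(1-3\varepsilon)^2}{(1+\varepsilon)^3m}\ge\frac{1-9\varepsilon}m.$$

Finally, let $m=1$. We have $P(\sigma>4\varepsilon)\le1/4$ and $ER(1)\le L^2/(2n)\le1/4$. So the event $\{\sigma\le4\varepsilon,\ R(1)=0\}$ has probability at least $1/2$, and it is independent of $Z$. On this event, if the first universal patient arrives in $(4\varepsilon,1)$, that patient causes the alarm. Hence $E[T^{-1};U]\ge\frac12\int_{4\varepsilon}^1e^{-t}t^{-1}dt$, which gives the last assertion. $\square$

### A.4 Side effects with large rates

The last lemma is the argument of Aldous (2016, Lemma 1), applied to a truncated time.

**Lemma 5.** *If all $\theta_v\ge\theta$, then $Var(T\wedge t_1)\le t_1/\theta$ for every $t_1>0$.*

*Proof.* Let $G(z,\eta)$ be the mean of $T\wedge z$ when the process starts from $\eta$. Put $\Delta_A=G(z,\eta)-G(z,\eta+\delta_A)\ge0$.

Run the two processes with the same arrivals. When the one started from $\eta+\delta_A$ raises an alarm through $v$, the other has done so by the next case of $v$. Hence $\Delta_A\le1/\theta$. Before the alarm, the backward equation gives $\sum_Ap_A\Delta_A=1-\partial_zG\le1$.

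The martingale of conditional expectations of $T\wedge t_1$ has jumps $-\Delta_A$ at rates $p_A$, evaluated at $(t_1-t,\eta_t)$. Therefore
$$Var(T\wedge t_1)=E\int_0^{T\wedge t_1}\sum_Ap_A\Delta_A^2\,dt\le\frac{t_1}\theta.\qquad\square$$

## References

1. Aldous, D. J. (2016). Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.
2. Gut, A. and Janson, S. (1983). The limiting behaviour of certain stopped sums and some applications. *Scand. J. Statist.* 10.
3. Holst, L. (1986). On birthday, collectors', occupancy and other classical urn problems. *Int. Statist. Rev.* 54.
4. Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. *Proc. 29th FOCS*.
5. Klamkin, M. S. and Newman, D. J. (1967). Extensions of the birthday surprise. *J. Combin. Theory* 3.
6. Last, G. (2016). Stochastic analysis for Poisson processes. In *Stochastic Analysis for Poisson Point Processes*, Springer. arXiv:1405.4416.
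7. Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.
8. Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121.
9. Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
10. Margulis, G. A. (1974). Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii* 10.
11. Marshall, A. W. and Shaked, M. (1979). Multivariate shock models for distributions with increasing hazard rate average. *Ann. Probab.* 7.
12. Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
13. Saunders, I. W. and Moran, P. A. P. (1978). On the quantiles of the gamma and F distributions. *J. Appl. Probab.* 15.
14. Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3.
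15. Wang, J. and Boukai, B. (2024a). Early detection of treatments side effect: a sequential approach. arXiv:2401.13760.
16. Wang, J. and Boukai, B. (2024b). Optimal sequential procedure for early detection of multiple side effects. arXiv:2405.08759.
17. Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18.
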